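\documentclass[12pt]{iopart}
\eqnobysec
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\diff}{{\mathrm{d}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\finish}{\hfill$\square$\medskip}

\begin{document}

\title{Integrability and chaos in the optimal control of coupled spinning particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum-energy control of $N$ classical spins, driven by a common magnetic field and by the strength of a Heisenberg coupling, is studied. Its normal extremals were known to form a completely integrable system for two particles with equal magnetic moments. Here $N$, the coupling constants and the non-zero magnetic moments are arbitrary.

It is proved that, if two directly coupled particles have different moments, the system is not integrable by real-analytic first integrals, either in the Liouville or in the non-commutative sense. If there is no such pair, it is completely integrable provided that the particles sharing each value of the moment form an integrable Heisenberg cluster. This gives a necessary and sufficient condition for $N\le3$ and, when the coupling is uniform, for every $N$.

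Finally, for two coupled particles with different moments, the extremal flow is shown to have positive topological entropy whenever the energy is positive and small enough compared with the square of the conserved momentum.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the integrability of the equations that Pontryagin's Maximum Principle (PMP) associates with a network of spinning particles. The controls are a magnetic field, which is the same for all the particles, and the overall strength of their interaction.

A common field acts differently on two spins only if the spins themselves differ. For that reason, spins with different resonance offsets \cite{As10} or gyromagnetic ratios \cite{Ji18} have received much attention in optimal control. The two works just cited treat time-optimal problems for uncoupled spins.

The coupled problem considered here was introduced by Delgado-T\'ellez, Ibort, Rodr\'iguez de la Pe\~na and Salmoni \cite{DIRS}. They reduced the implicit Euler-Lagrange equations of two spinning particles to a control system on $S^2\times S^2$. Their main theorem states that, for equal magnetic moments, Pontryagin's Hamiltonian is completely integrable. They also suggested an extension to chains. We know of no later result on the integrability of this system for unequal moments or for more than two particles.

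We will treat any number of particles, with arbitrary coupling constants and non-zero moments. A single coupled pair with different moments turns out to exclude integrability by real-analytic first integrals. When there is no such pair, the system is completely integrable if the particles of each species form an integrable Heisenberg cluster. Many such clusters are known, see Gaudin \cite{Ga76} and Steinigeweg and Schmidt \cite{SS05}. For two coupled particles the outcome is a dichotomy: the flow is integrable if the moments are equal, and has positive topological entropy otherwise, however small the difference.

The proof of non-integrability starts from ideas of Ziglin \cite{Zi82} and of Morales-Ruiz and Ramis \cite{MR01}, whose non-commutative version is due to Maciejewski and Przybylska \cite{MP07}. We linearize along motions on a common great circle, as Shchepetilov did for the two-body problem on the sphere \cite{Sh06}. Those methods concern integrals defined near a complex solution, whereas ours are only assumed to be real-analytic. Instead of computing a Galois group, we will use the polynomial dependence of the integrals on the momenta. It forces the formal projectors of adiabatic theory \cite{Ne93} to converge, which is impossible around a simple turning point.

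The proof of chaos uses the same turning point. Its role in the change of an adiabatic invariant goes back to Dykhne \cite{Dy60} and Slutskin \cite{Sl64}. The continuation of separatrices up to a complex singularity is the method of Lazutkin, see \cite{GL01}.

The control problem is set up in Sect.~\ref{sec:model}. The two integrability theorems are proved in Sect.~\ref{sec:int}, and the theorem on entropy in Sect.~\ref{sec:chaos}. The cases that remain open are listed in Sect.~\ref{sec:concl}.


\section{The control equations of coupled spinning particles}\label{sec:model}

Let $S_a\in\mathbb{R}^3$, $a=1,\dots,N$, be spins of fixed lengths $\lambda_a>0$, so that the state space $\mathcal{Q}$ is a product of spheres. Their real magnetic moments $\mu_a$ are assumed to be \emph{non-zero} throughout. The coupling constants $g_{ab}=g_{ba}$ are real, with $g_{aa}=0$. The control equations and the objective functional are
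\begin{equation}\label{control}
\dot S_a=\Big(\mu_aB+\kappa\sum_b g_{ab}S_b\Big)\times S_a,\qquad
\frac12\int_0^{t_f}\big(|B|^2+\kappa^2\big)\,\diff t,
\end{equation}
with controls $B\in\mathbb{R}^3$ and $\kappa\in\mathbb{R}$. For $N=2$ and $g_{12}=1$ this is the reduced problem of \cite{DIRS}, up to the sign of the controls.

Let $P_a$ be the co-states, and put $L_a=S_a\times P_a$. For normal extremals, PMP gives the feedback law
\begin{equation}\label{feedback}
B=\sum_a\mu_aL_a,\qquad \kappa=\sum_{a,b}g_{ab}\,L_a\cdot S_b ,
\end{equation}
and the Hamiltonian on $T^*\mathcal{Q}$
\begin{equation}\label{H}
H=\frac12|B|^2+\frac12\kappa^2 .
\end{equation}
Its equations of motion are (\ref{control}), (\ref{feedback}) and
\begin{equation}\label{Ldot}
\dot L_a=\mu_aB\times L_a+\kappa\sum_bg_{ab}\,(S_b\times L_a+L_b\times S_a).
\end{equation}
The total momentum $J=\sum_aL_a$ is conserved.

Let $\sigma$ be the canonical symplectic form. We call $H$ \emph{analytically integrable} if it has real-analytic first integrals $F_1,\dots,F_r$ on $T^*\mathcal{Q}$ such that
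\begin{equation}\label{iso}
\diff F_1\wedge\dots\wedge\diff F_r\not\equiv0,\qquad
\sigma\wedge\diff F_1\wedge\dots\wedge\diff F_r\equiv0 .
\end{equation}
The second condition says that the regular common level sets are isotropic. For $r=2N$ this is complete integrability in the sense of Liouville. Larger values of $r$ cover non-commutative integrability.


\section{Integrability of the extremal flow}\label{sec:int}

\subsection{Couplings between particles with equal moments}

The manifold $\mathcal{Q}$ is itself symplectic, a function $h$ having the Hamiltonian vector field $X_h=(\partial h/\partial S_a\times S_a)_a$. For a set of $n$ particles, write $\Sigma=\sum S_a$ and $E=\frac12\sum g_{ab}S_a\cdot S_b$, where the sums run over the set. We call the set an \emph{integrable cluster} if $n=1$, or if there are independent, rotation-invariant, real-analytic functions $h_1=|\Sigma|^2,h_2,\dots,h_{n-1}$ of its spins that commute with each other and with $E$.

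Every set with $n\le3$ is an integrable cluster. For $n=3$ take $h_2=E$, or $h_2=S_1\cdot S_2$ if the three couplings are equal. A set in which all the couplings are equal is also one, with $h_j=|S_j+\dots+S_n|^2$. See \cite{SS05} for further examples. A \emph{species} is the set of all the particles with a given moment.

\begin{theorem}\label{th:yes}
Suppose that $g_{ab}(\mu_a-\mu_b)=0$ for all $a,b$, and that every species is an integrable cluster. Then $H$ is completely integrable, with $2N$ commuting real-analytic integrals that are polynomial in the momenta.
\end{theorem}

\noindent\textit{Proof.} We combine the standard cotangent lift with Gaudin's integrals. For a function $h$ on $\mathcal{Q}$, let $\hat h=\langle P,X_h\rangle=\sum_aL_a\cdot\partial h/\partial S_a$. If some functions are independent on $\mathcal{Q}$, then they and their lifts are independent on $T^*\mathcal{Q}$. If they commute on $\mathcal{Q}$, then they and their lifts commute on $T^*\mathcal{Q}$.

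Label the species by $\alpha=1,\dots,\ell$, with moments $\nu_\alpha$ and sizes $n_\alpha$. Let $J_\alpha=\hat\Sigma_\alpha$ be the sum of the $L_a$ over the species $\alpha$. By hypothesis $\kappa=\sum_\alpha\hat E_\alpha$. The $2N-2\ell$ functions $h_{\alpha j}$, $\hat h_{\alpha j}$ commute with each other and with $\kappa$. All of them, and $\kappa$, are invariant under separate rotations of the species, so they commute with every component of every $J_\beta$.

The Gaudin Hamiltonians \cite{Ga76}
$$
\mathcal{G}_\alpha=\sum_{\beta\ne\alpha}\frac{J_\alpha\cdot J_\beta}{\nu_\alpha^{-1}-\nu_\beta^{-1}}
$$
commute with each other, with the $|J_\beta|^2$ and with $J$. Moreover,
$$
|B|^2=\sum_\alpha\nu_\alpha^2|J_\alpha|^2-2\sum_\alpha\nu_\alpha\mathcal{G}_\alpha .
$$
Hence the $2N$ functions
\begin{equation}\label{list}
h_{\alpha j},\quad \hat h_{\alpha j},\quad |J_\alpha|^2,\quad
\mathcal{G}_1,\dots,\mathcal{G}_{\ell-1},\quad e_3\cdot J
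\end{equation}
commute with each other and with $H$.

It remains to check their independence. In a species with $n\ge2$, consider a relation $c\cdot\diff\Sigma+\sum_{j\ge2}c_j\diff h_j=0$ at a generic point. Evaluating it on infinitesimal rotations shows that $c$ is parallel to $\Sigma$. It is then a relation among the $\diff h_j$, so it is trivial. Thus $\Sigma,h_2,\dots,h_{n-1}$ and their lifts are independent. Since $h_1=|\Sigma|^2$ and $\hat h_1=2\Sigma\cdot\hat\Sigma$, the $h_j$, the $\hat h_j$ and the components of $\hat\Sigma$ are independent. This last statement also holds for $n=1$.

Finally, the last $2\ell$ functions in (\ref{list}) are independent functions of $J_1,\dots,J_\ell$. Indeed, their terms of highest degree in $J_\ell$ are non-zero multiples of $|J_\alpha|^2$, $J_\alpha\cdot J_\ell$ ($\alpha<\ell$) and $e_3\cdot J_\ell$, which are independent. \finish

For two particles with equal moments this recovers the theorem of \cite{DIRS}, with the four integrals $S_1\cdot S_2$, $\kappa$, $|J|^2$ and $e_3\cdot J$.

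\subsection{Planar extremals and their turning points}

Let $\Pi\subset T^*\mathcal{Q}$ be the submanifold on which all the $S_a$ are horizontal and all the $L_a$ are vertical. Near $\Pi$ we use as canonical coordinates the longitudes $\theta_a$, the latitudes, and their conjugate momenta. The momentum conjugate to $\theta_a$ is $p_a=e_3\cdot L_a$.

The function $B_3=\mu\cdot p$ is linear in these coordinates, and $B_1,B_2,\kappa$ vanish on $\Pi$. So $\Pi$ is invariant, with
\begin{equation}\label{planar}
\dot\theta=(\mu\cdot p)\,\mu,\qquad \dot p=0 .
\end{equation}
On $\Pi$ the Hessian of $H$ is $V^TV$, where $V$ is the Jacobian matrix of $(B_1,B_2,B_3,\kappa)$. The matrix of the variational equation is therefore $A=\mathbb{J}V^TV$, with $\mathbb{J}$ the standard symplectic matrix. It is a trigonometric polynomial in $\theta$ and a polynomial in $p$.

The non-zero eigenvalues of $A$, with their multiplicities, are those of $V\mathbb{J}V^T$, the matrix of Poisson brackets of $B_1,B_2,B_3,\kappa$. These brackets are $\{B_1,B_2\}=e_3\cdot\sum\mu_a^2L_a$, its cyclic permutations, and
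$$
\{B,\kappa\}=\sum_{a,b}g_{ab}(\mu_a-\mu_b)\,L_b\times S_a .
$$
Evaluating them on $\Pi$ gives
\begin{equation}\label{char}
\det(x-A)=x^{4N-2}\big(x^2+f(\theta,p)\big),\qquad f=m^2+U_+U_-,
\end{equation}
where
$$
m=\sum_a\mu_a^2p_a,\qquad U_\pm=\sum_ad_ae^{\pm i\theta_a},\qquad
d_a=\lambda_a\sum_bg_{ab}(\mu_a-\mu_b)p_b .
$$

\begin{lemma}\label{lem:zero}
Suppose that $g_{ab}(\mu_a-\mu_b)\ne0$ for some $a,b$. Then there are $\theta^0,p^0\in\mathbb{R}^N$ with $\mu\cdot p^0=0$ such that the entire function $t\mapsto f(\theta^0+t\mu,p^0)$ has a simple zero.
\end{lemma}

\noindent\textit{Proof.} The linear form $d_a$ is non-zero and does not involve $p_a$, so it is not a multiple of $\mu\cdot p$. The same holds for $d_b$. It also holds for $m$, because the moments are not all equal. Fix a real $p^0$ with $\mu\cdot p^0=0$ and $m\,d_ad_b\ne0$, and write $f_\theta(t)=f(\theta+t\mu,p^0)$. We have
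$$
f_\theta'(0)=-2\sum_{j<k}d_jd_k(\mu_j-\mu_k)\sin(\theta_j-\theta_k)\not\equiv0,
$$
so $f_\theta$ is non-constant for some real $\theta$. It is of exponential type, and it is bounded and positive on the real axis. If it had no zeros it would be the exponential of an affine function, hence constant. So it has a zero.

Next, the differential of $f(\cdot,p^0)$ does not vanish at any complex zero. At such a zero $U_+U_-=-m^2<0$. If all the derivatives $id_j(e^{i\theta_j}U_--e^{-i\theta_j}U_+)$ vanished, the numbers $e^{i\theta_j}$ with $d_j\ne0$ would agree up to sign. This would give $U_+U_-=(\sum\pm d_j)^2\ge0$.

Among all the zeros of all the $f_\theta$ with $\theta$ real, choose one of least multiplicity $k$, say a zero $t_*$ of $f_{\theta^0}$. By Rouch\'e's theorem and minimality, for real $\theta$ near $\theta^0$ the function $f_\theta$ has a single zero $t(\theta)$ near $t_*$, of multiplicity $k$. It is a simple zero of $f_\theta^{(k-1)}$, so it depends smoothly on $\theta$. If $k\ge2$, differentiating $f(\theta+t(\theta)\mu,p^0)=0$ shows that the differential of $f(\cdot,p^0)$ vanishes at $\theta^0+t_*\mu$. Hence $k=1$. \finish

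\subsection{Couplings between particles with different moments}

The obstruction to integrability is the following property of linear systems.

\begin{lemma}\label{lem:turn}
Let $A(t,\eps)\in\mathfrak{sp}(2n,\mathbb{C})$ be entire in $t$ and polynomial in $\eps$. Suppose that $\det(x-A(t,0))=x^{2n-2}(x^2+f(t))$, where $f$ has a simple zero $t_*$. Then the system $\eps\xi'=A\xi$ has no family of first integrals $\psi_1,\dots,\psi_r$ that are homogeneous polynomials in $\xi$, have coefficients entire in $t$ and polynomial in $\eps$, and satisfy (\ref{iso}) as functions of $\xi$.
\end{lemma}

\noindent\textit{Proof.} Suppose that such a family exists. Let $\Delta$ be a disc centred at $t_*$ that contains no other zero of $f$. Let $\tilde\Delta$ be the connected double cover of $\Delta\setminus\{t_*\}$ on which $\omega=\sqrt f$ is holomorphic, and let $\mathcal{M}$ be its field of meromorphic functions. The Jordan decomposition of $A_0=A(\cdot,0)$ is
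$$
A_0=i\omega R_0+N_0,\qquad R_0^3=R_0\ne0,
$$
with $N_0$ nilpotent and commuting with $R_0$. The matrix $R_0\in\mathfrak{sp}$ is holomorphic on $\tilde\Delta$, and \emph{changes sign when the two sheets are exchanged}.

\smallskip
\textit{Step 1: a formal solution.} Put $\nabla R=\eps R'-[A,R]$. We construct a formal series $R=R_0+\eps R_1+\cdots$, with coefficients in $\mathfrak{sp}$ that are holomorphic on $\tilde\Delta$, such that $R^3=R$ and $\nabla R=0$.

Suppose that $R^3=R$ and $\nabla R=\eps^kZ+O(\eps^{k+1})$ with $k\ge1$, as is the case for $R=R_0$. Applying the derivation $\nabla$ to $R^3=R$ gives $ZR_0^2+R_0ZR_0+R_0^2Z=Z$. So the diagonal blocks of $Z$ on the eigenspaces of $R_0$ vanish, that is, $Z$ lies in the image of $\mathrm{ad}\,R_0$. Conjugating $R$ by $\exp(\eps^kX)$, with $X\in\mathfrak{sp}$, replaces $Z$ by $Z-[A_0,[X,R_0]]$. Both $\mathrm{ad}\,R_0$ and $\mathrm{ad}\,A_0$ are invertible on that image, so a holomorphic $X$ removes $Z$. Induction on $k$ gives $R$.

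\smallskip
\textit{Step 2: $R$ preserves the integrals.} Write $\mathcal{L}_X\psi=\diff\psi(X\xi)$ and $D=\eps\partial_t+\mathcal{L}_A$. Then $D\psi_j=0$ and $[D,\mathcal{L}_R]=\mathcal{L}_{\nabla R}=0$. On polynomials of a given degree, $\mathcal{L}_R$ is semisimple with integer eigenvalues. So each eigencomponent of $\psi_j$ is annihilated by $D$.

Suppose that a component with eigenvalue $k\ne0$ is non-zero, and let $\psi$ be its first non-zero coefficient in $\eps$. Then $\mathcal{L}_{R_0}\psi=k\psi$ and $\mathcal{L}_{A_0}\psi=0$. Hence $\mathcal{L}_{N_0}\psi=-ik\omega\psi$, which is impossible because $\mathcal{L}_{N_0}$ is nilpotent. Therefore $\mathcal{L}_R\psi_j=0$ for all $j$.

\smallskip
\textit{Step 3: $R$ is algebraic over $\mathcal{M}(\eps)$.} Let $\mathfrak{a}$ be the space of all $X\in\mathfrak{sp}(2n,\mathcal{M}(\eps))$ such that $\mathcal{L}_X\psi_j=0$ for every $j$. For $X,Y\in\mathfrak{a}$, contracting the second identity in (\ref{iso}) with $X\xi$ and $Y\xi$ gives
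$$
0=\sigma(X\xi,Y\xi)=\frac12\,\sigma([X,Y]\xi,\xi).
$$
So the matrices in $\mathfrak{a}$ commute, as in \cite{MR01,MP07}. The projectors onto their joint generalized eigenspaces have entries algebraic over $\mathcal{M}(\eps)$.

The equations defining $\mathfrak{a}$ are linear. By Step 2, $R$ is therefore a combination of elements of $\mathfrak{a}$ with coefficients in $\mathcal{M}((\eps))$. It preserves each joint generalized eigenspace and has a single eigenvalue there. Since $R^3=R$, it is a combination of the projectors with coefficients $0,\pm1$.

\smallskip
\textit{Step 4: convergence and monodromy.} Let $y=\sum y_k(t)\eps^k$ be an entry of $R$, and let $\Psi$ be its minimal polynomial, with coefficients in $\mathcal{M}[\eps]$. Then $\Psi'(y)=\eps^j(c(t)+O(\eps))$ for some $j\ge0$ and some $c\not\equiv0$. Substitute $y=y_0+\dots+\eps^jy_j+\eps^{j+1}Y$ in $\Psi(y)=0$ and divide by $\eps^{2j+1}$. The result is
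$$
c(t)Y+c_1(t)+\eps\Psi_1(\eps,Y)=0,\qquad c_1\in\mathcal{M},\quad\Psi_1\in\mathcal{M}[\eps,Y].
$$
By the implicit function theorem, $y$ converges for small $\eps$, locally uniformly in $t$ outside a discrete subset of $\tilde\Delta$.

Choose a circle centred at $t_*$ whose lift to $\tilde\Delta$ avoids these subsets for all the entries. For small $\eps\ne0$, the matrix $R(t,\eps)$ solves $\eps R'=[A,R]$ near the lifted circle. This linear equation has holomorphic coefficients on the whole of $\Delta$, so $R$ takes the same values on the two sheets. Letting $\eps\to0$ gives $R_0=-R_0$, a contradiction. \finish

We will also use Ziglin's lemma, see \cite{Zi82} and \cite[Lemma III.1.7]{Au01}. It states that, if $F_1,\dots,F_r$ are functionally independent holomorphic germs at a point, then there are polynomials $\Phi_1,\dots,\Phi_r$ such that the lowest-order Taylor terms of the $\Phi_j(F_1,\dots,F_r)$ are functionally independent.

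\begin{theorem}\label{th:no}
Let $N\ge2$ and let all the moments be non-zero. If $g_{ab}(\mu_a-\mu_b)\ne0$ for some $a,b$, then $H$ is not analytically integrable.
\end{theorem}

\noindent\textit{Proof.} Suppose that integrals $F_1,\dots,F_r$ satisfy (\ref{iso}). Near the zero section, expand them in homogeneous polynomials in the momenta. Since $H$ is homogeneous, every term is a real-analytic first integral on $T^*\mathcal{Q}$.

Choose a maximal independent family among these terms. Near the zero section, wherever its differentials are independent, their span contains all the $\diff F_j$. Their common kernel is thus isotropic on a non-empty open set, and by analyticity the family satisfies (\ref{iso}). So we may assume that the $F_j$ are polynomial in the momenta.

Take $\theta^0,p^0$ from Lemma \ref{lem:zero}, and a real $p^1$ with $\mu\cdot p^1=1$. By (\ref{planar}), for real $\eps\ne0$ the curve
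$$
\gamma_\eps(t)=(\theta^0+t\mu,\;p^0+\eps p^1)\in\Pi
$$
is a solution, with $t$ equal to $\eps$ times the time. Its variational equation is $\eps\xi'=A(t,\eps)\xi$. By (\ref{char}), the matrix $A$ satisfies the hypotheses of Lemma \ref{lem:turn}. It remains to produce the integrals $\psi_j$.

For positive integers $d,k$, consider the linear map that sends a polynomial $\Phi$ of degree at most $d$ to the $(k-1)$-jet of $\Phi(F_1,\dots,F_r)$ at $\gamma_\eps(0)$. Its matrix is polynomial in $\eps$. Choose a real $\eps_0\ne0$ at which each of these countably many matrices attains its generic rank. By Cramer's rule, every vector in the kernel at $\eps_0$ belongs to a family of kernel vectors that is polynomial in $\eps$.

Now apply Ziglin's lemma at $\gamma_{\eps_0}(0)$. We obtain first integrals $F_j^\eps=\Phi_j(\eps;F_1,\dots,F_r)$, polynomial in $\eps$, that vanish to order at least $k_j\ge1$ at $\gamma_\eps(0)$. Their Taylor terms of degree $k_j$ are independent for $\eps=\eps_0$.

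For real $t$, let $\psi_j(t,\eps,\xi)$ be the Taylor term of degree $k_j$ of $F_j^\eps$ at $\gamma_\eps(t)$. It is polynomial in $\eps$, of degree bounded independently of $t$. For each real $\eps\ne0$ it is a first integral of the variational equation, so it extends to an entire function of $t$. By Lagrange interpolation in $\eps$, its coefficients are entire in $t$ and polynomial in $\eps$.

Finally, $\sigma\wedge\diff F_1^\eps\wedge\dots\wedge\diff F_r^\eps=0$ by the chain rule. The Taylor term of degree $\sum(k_j-1)$ of this identity is $\sigma\wedge\diff\psi_1\wedge\dots\wedge\diff\psi_r=0$. This contradicts Lemma \ref{lem:turn}. \finish

\begin{corollary}\label{cor}
Suppose that the moments are non-zero and that every species is an integrable cluster. The latter is automatic if $N\le3$, or if all the $g_{ab}$ with $a\ne b$ are equal. Then $H$ is analytically integrable if and only if $g_{ab}(\mu_a-\mu_b)=0$ for all $a,b$.
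\end{corollary}


\section{Optimal control of two particles with different moments}\label{sec:chaos}

For two particles the failure of integrability can be seen in the real dynamics.

\begin{theorem}\label{th:chaos}
Let $N=2$, $g_{12}\ne0$, $\mu_1\mu_2\ne0$ and $\mu_1\ne\mu_2$. There is $h_0>0$ such that, whenever $0<h<h_0|J_0|^2$, the flow of $H$ on the compact set $\{H=h,\ J=J_0\}$ has positive topological entropy.
\end{theorem}

The proof occupies the next three subsections. We will find a hyperbolic periodic orbit of the reduced system, continue its separatrices to a complex turning point, and show there that they are distinct.

\subsection{The reduced equations}

Put $g=g_{12}$. Dividing $\mu_1,\mu_2,g$ by a common constant only rescales $H$, so we may assume that $\mu_1-\mu_2=1$. By homogeneity and rotation invariance we may take $J=e_3$. Then
$$
L_1=B-\mu_2e_3,\qquad L_2=\mu_1e_3-B,\qquad \kappa=g\,e_3\cdot(S_1+S_2).
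$$
So the level sets are compact and, for small $H$, the $L_a$ are non-zero and nearly vertical.

We use Jacobi's elimination of the nodes. Write $L_a=G_an_a$, where $n_a$ is a unit vector close to $e_3$. When the $L_a$ are not vertical, let $e$ be a horizontal unit vector orthogonal to both, and let $\Omega$ be its longitude. Let $\iota_a$ be the angle of the rotation about $e$ that takes $e_3$ to $n_a$. Orient $e$ so that $\chi=G_1\sin\iota_1=-G_2\sin\iota_2$ is positive, and write
$$
S_a=\lambda_a(\cos\varphi_a\,e+\sin\varphi_a\,n_a\times e).
$$
Since $\diff S_a=(e_3\diff\Omega+e\,\diff\iota_a+n_a\diff\varphi_a)\times S_a$, the Liouville form on $\{J=e_3\}$ is $G_1\diff\varphi_1+G_2\diff\varphi_2+\diff\Omega$. Rotations about $e_3$ change only $\Omega$. Hence $(\theta,p)$ and $(\varphi_2,\rho)$ are canonical pairs on the reduced space, where
$$
\theta=\varphi_1-\varphi_2,\qquad p=G_1+\mu_2,\qquad \rho=G_1+G_2-1 .
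$$
The law of cosines and Heron's formula for the triangle $L_1+L_2=e_3$ give
\begin{eqnarray*}
|B|^2&=&(p+\mu_2\rho)^2-\mu_1\mu_2\,\rho(2+\rho),\\
4\chi^2&=&\rho(2+\rho)\big(1-(G_1-G_2)^2\big).
\end{eqnarray*}
Also $\kappa=g\chi(\lambda_1\sin\varphi_1/G_1-\lambda_2\sin\varphi_2/G_2)$.

At $p=\rho=0$ we have $1-(G_1-G_2)^2=-4\mu_1\mu_2$. So $\rho$ has the sign of $-\mu_1\mu_2$, and $\chi$ is $\sqrt{2|\rho|}$ times an analytic function of $(p,\rho)$. Put $m=|\mu_1\mu_2|$ and $\zeta=(\zeta_1,\zeta_2)=\sqrt{2|\rho|}\,(\pm\sin\varphi_2,\cos\varphi_2)$, with the sign of $\rho$. Up to a closed form, the Liouville form becomes $p\,\diff\theta+\frac12(\zeta_2\diff\zeta_1-\zeta_1\diff\zeta_2)$, and
\begin{equation}\label{Hred}
H=\frac12p^2+\frac12\zeta^TM(\theta)\zeta+O\big(|p||\zeta|^2+|\zeta|^4\big).
\end{equation}
Here $M=m\,\mathbb{I}+m^{-1}g^2cc^T$, with
$c=\big(\pm(\mu_1\lambda_1\cos\theta+\mu_2\lambda_2),\,\mu_1\lambda_1\sin\theta\big)^T$.
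The function $H$ is holomorphic for $\theta$ in any bounded complex domain and $(p,\zeta)$ small.

We have $\det M=m^2+g^2c^Tc$. After shifting $\theta$ by $\pi$ if necessary,
$$
f(\theta):=\det M=a_0-a_1\cos\theta,\qquad a_0>a_1>0 .
$$
Put $\omega=\sqrt f$ and $\omega_+=\omega(\pi)$. The turning point is the simple zero $\theta_*=i\,\mathrm{arccosh}(a_0/a_1)$ of $f$. We will work near the rectangle
$$
\Gamma=\{0\le\mathrm{Re}\,\theta\le\pi,\ \ 0\le\mathrm{Im}\,\theta\le|\theta_*|\},
$$
on which $0\le\arg\omega\le\pi/2$, and near its mirror image in the imaginary axis.

The eigenvalues of $M$ are $m$ and $\omega^2/m$. It follows that the matrix
$$
T=\sqrt{\frac m\omega}\;\frac{\mathrm{adj}\,M+\omega\,\mathbb{I}}{m+\omega}
$$
satisfies $\det T=1$ and $T^TMT=\omega\,\mathbb{I}$. It is real and $2\pi$-periodic for real $\theta$. Near $\theta_*$ we have $T=\omega^{-1/2}T_1$, where $T_1$ is holomorphic in $\omega$ and $\det T_1=\omega$. Therefore $T=O(\omega^{-1/2})$ and $T^{-1}T'=O(\omega^{-2})$.

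We study the level $H=\eps^2\omega_+$, for small $\eps>0$. Set
$$
\zeta=\eps\sqrt{2I}\;T(\theta)\,(\sin\phi,\cos\phi)^T .
$$
The Liouville form becomes $\eps v\,\diff\theta+\eps^2I\,\diff\phi$, where $\eps v=p+O(\eps^2\omega^{-2})$. The Hamiltonian $\mathcal{H}=H/\eps^2$ is
\begin{equation}\label{Hscaled}
\mathcal{H}=\frac12v^2+\omega I+\eps\mathcal{R},
\end{equation}
and the equations are $\dot\theta=\eps\mathcal{H}_v$, $\dot v=-\eps\mathcal{H}_\theta$, $\dot\phi=\mathcal{H}_I$, $\dot I=-\mathcal{H}_\phi$.

Let $|\omega|^3\ge\eps$, and let $v$ and $\mathrm{Im}\,\phi$ be bounded and $I$ close to $1$. Then (\ref{Hred}) gives $\mathcal{R}=O(\omega^{-2})$. By Cauchy's estimates, the derivatives of $\mathcal{R}$ in $v,I,\phi$ are $O(\omega^{-2})$, and $\mathcal{R}_\theta=O(\omega^{-4})$.

From now on the independent variable is the \emph{real} angle $\phi$, while $\theta,v,I$ may be complex. Define $k>0$ and $z$ by
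$$
ik=f'(\theta_*)\sqrt{2\omega_+},\qquad z=\frac{2\,\omega^3}{3k\eps}.
$$
For large $|z|$ we have $\dot\phi=\omega(1+O(1/z))$ and, on the level $\mathcal{H}=\omega_+$,
\begin{equation}\label{slow}
\frac{\diff\theta}{\diff\phi}=\frac\eps\omega\big(v+O(1/z)\big),\qquad
v^2=2(\omega_+-\omega I)+O(\omega/z).
\end{equation}
In the time derivative of $I+\eps\mathcal{R}/\omega$, the terms containing $\mathcal{R}_\phi$ cancel exactly. What remains is $\eps^2[(\mathcal{R}/\omega)_\theta\mathcal{H}_v-\mathcal{R}_v\mathcal{H}_\theta/\omega]=O(\eps^2\omega^{-5})$. Thus
\begin{equation}\label{adiab}
\frac{\diff}{\diff\phi}\Big(I+\frac{\eps\mathcal{R}}\omega\Big)=O(z^{-2}),\qquad
\frac{\eps\mathcal{R}}\omega=O(z^{-1}).
\end{equation}

\subsection{The separatrices in the complex domain}

Let $w(\theta)=\sqrt{2(\omega_+-\omega)}$, taken positive on $(-\pi,\pi)$. It has a simple zero at $\pi$ and no other zero in $\Gamma$.

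Near $(\theta,v)=(\pi,0)$, eliminate $I$ by means of $\mathcal{H}=\omega_+$. In the slow time $\eps\phi$, the system is a time-periodic $O(\eps)$ perturbation of
$$
\theta'=v/\omega,\qquad v'=-(\diff\omega/\diff\theta)\,(\omega_+-v^2/2)/\omega^2 ,
$$
which has a saddle at $(\pi,0)$ with stable curve $v=w(\theta)$. The perturbation is holomorphic in $(\theta,v)$, uniformly in time. So the Lyapunov-Perron integral equation for bounded solutions is a contraction in a fixed complex neighbourhood of the saddle, uniformly in $\eps$ (compare \cite[Th.~4.1.1]{GH83}).

This gives a real hyperbolic $2\pi$-periodic solution. Over a fixed disc $\mathcal{D}$ centred at $\pi$, its local stable manifold is a graph $v=w(\theta)+O(\eps)$. The graph is holomorphic in $\theta$, analytic and periodic in $\phi$, and real for real $\theta$. On it
$$
I=I^s(\theta,\phi)=1+O(\eps).
$$
The local unstable manifold is described in the same way near $\theta=-\pi$.

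Where $w$ is bounded away from zero, $I$ is close to $1$ and $|z|$ is large, we use $(\theta,I,\phi)$ as coordinates on the energy level, with $v$ close to $w(\theta)$.

\begin{lemma}\label{lem:cont}
There are positive constants $\omega_0,\tau,z_0,C$ with the following property. For all small $\eps$ there are functions $I^\pm(\theta_0,\phi_0)$, analytic and $2\pi$-periodic in $\phi_0\in\mathbb{R}$, and holomorphic in $\theta_0$ near the segment $\Gamma_\eps=\{\theta\in[0,\theta_*]:z\ge z_0\}$, such that:

(i) for real $\theta_0$ near $0$, the graphs of $I^+$ and $I^-$ are pieces of the real stable and unstable manifolds of the periodic orbit, respectively;

(ii) for $\theta_0\in\Gamma_\eps$, the solution with initial data $(\theta_0,I^\pm,\phi_0)$ exists for $0\le\pm(\phi-\phi_0)\le\tau/\eps$, and satisfies $|I-1|\le C/(z_0+|\phi-\phi_0|)$;

(iii) for as long as this solution has stayed in $|\omega|\le\omega_0$, it satisfies
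\begin{equation}\label{zline}
|z(\phi)-z(\phi_0)-i(\phi-\phi_0)|\le|\phi-\phi_0|/10 .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} We treat $I^+$. The argument for $I^-$ is the same, run backwards in the mirror image of $\Gamma$.

Consider first the limiting equation $\theta'=W(\theta):=w/\omega$ on $\Gamma\setminus\{\theta_*\}$. On the left and bottom sides, $W>0$ except at $\pi$. On the right side, $W$ points straight down. At all other points $\arg w$ and $-\arg\omega$ lie in $(-\pi/2,0)$, so $\mathrm{Im}\,W<0$. Hence forward trajectories stay in $\Gamma$ and away from $\theta_*$. Their limit sets lie on the bottom side, so they converge to the sink $\pi$. The convergence is uniform on compact sets.

Now take a solution starting at $\theta_0\in\Gamma_\eps$ with $|I_0-1|\le\eta$, and put $s=\phi-\phi_0$. We follow it for as long as $|I-1|\le2\eta$. The constants will be chosen in the order $\omega_0,\tau,\eta,z_0,\eps$.

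While $|\omega|\le\omega_0$ and $|z|\ge z_0/2$, Eqs.~(\ref{slow}) give $\diff z/\diff\phi=i+O(\omega_0+\eta+1/z_0)$. If $\omega_0$, $\eta$ and $1/z_0$ are small, (\ref{zline}) follows. It implies
$$
|z|\ge(z_0+s)/2,\qquad 0\le\arg z<2\pi/3 .
$$
In particular $0\le\arg f<4\pi/9$, so $\theta$ stays in $\Gamma$ if $\omega_0$ is small. For small $\omega_0$ the solution also reaches $|\omega|=\omega_0$ before $\eps s=1$. Thus every solution, including those that start with $\omega>\omega_0$, meets the compact set
$$
K=\{\theta\in\Gamma:\ \omega_0\le|\omega|\le\omega(0)\}
$$
at a slow time $\eps s\le1$.

Choose $\tau$ so that all the trajectories of $W$ issued from $K$ lie, from time $\tau-1$ on, in the disc concentric with $\mathcal{D}$ of half the radius. Up to time $\tau$ they sweep a compact set that contains neither $\theta_*$ nor $\pi$. Near this set, (\ref{slow}) reads $\diff\theta/\diff(\eps\phi)=W(\theta)+O(\eta+\eps)$. By Gronwall's inequality, for small $\eta$ and $\eps$ the solution stays near the set. At $s=\tau/\eps$ it lies over $\mathcal{D}$, at a distance from $\pi$ that is bounded below.

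During this second stage $|z|$ is of order $1/\eps$. Hence $|z|\ge c_1(z_0+s)$ on the whole interval $0\le s\le\tau/\eps$, where $c_1$ depends only on $\omega_0$ and $\tau$. Integrating (\ref{adiab}) gives
\begin{equation}\label{Ibound}
|I(s')-I(s)|\le\frac{C_1}{z_0+s},\qquad 0\le s\le s'\le\tau/\eps ,
\end{equation}
with $C_1$ independent of $\eta$, $z_0$ and $\eps$. Choose $z_0$ so large that $C_1/z_0<\eta/2$. Then the condition $|I-1|\le2\eta$ is never violated.

The solution ends on the local stable manifold exactly when $I-I^s(\theta,\phi)$ vanishes at $s=\tau/\eps$. This quantity is holomorphic in $(\theta_0,I_0)$. For small $\eps$ it differs from $I_0-1$ by less than $\eta$. By Rouch\'e's theorem it has a unique zero $I_0=I^+(\theta_0,\phi_0)$ in $|I_0-1|<\eta$, and this zero is simple. The implicit function theorem gives analyticity. Uniqueness gives periodicity, and reality for real $\theta_0$. Finally, (ii) follows from (\ref{Ibound}) with $s'=\tau/\eps$, because $I^s=1+O(\eps)$. \finish

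\subsection{Splitting of the separatrices and entropy}

\begin{lemma}\label{lem:split}
For all small $\eps$, the functions $I^+(0,\cdot)$ and $I^-(0,\cdot)$ are not identical.
\end{lemma}

\noindent\textit{Proof.} Suppose that they are identical for a sequence $\eps\to0$. The real flow is transversal to $\theta=0$ and tangent to both graphs, so $I^+=I^-$ for real $\theta_0$ near $0$. By the identity theorem the equality holds along $\Gamma_\eps$. Take $\phi_0=0$, and let $\theta_0$ be the endpoint of $\Gamma_\eps$ at which $z=z_0$. We obtain a single solution that satisfies (ii) and (iii) of Lemma \ref{lem:cont} in both directions.

Since $M(\theta_*)\ne0$, there is a holomorphic matrix $T_0(\theta)$ near $\theta_*$ with $\det T_0=1$ and $T_0^TMT_0=\mathrm{diag}(f,1)$. Put $\delta=(k\eps)^{1/3}$ and
$$
f=\delta^2u,\qquad
\zeta=\eps\,T_0\,\big(\delta^{-1/2}X,\ i\delta^{1/2}Y\big)^T .
$$
Then $z=\frac23u^{3/2}$ and
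\begin{equation}\label{Iairy}
2I=u^{1/2}X^2-u^{-1/2}Y^2 .
\end{equation}
Because $\phi$ is real, $|\zeta|=O(\eps|\omega|^{-1/2})$. So $u^{1/4}X$ is bounded, uniformly in $\eps$ and $\phi$ while $|\omega|\le\omega_0$. By (\ref{Iairy}), so is $u^{-1/4}Y$.

On a bounded interval of $\phi$, (\ref{zline}) shows that $u$ is bounded and bounded away from $0$. On such an interval (\ref{Hred}) gives $\dot\zeta=\mathbb{J}M\zeta+O(\eps|\zeta|)$, while $\dot\theta=\eps(\sqrt{2\omega_+}+o(1))$. Consequently
$$
\dot u=i\delta\,(1+o(1)),\qquad \dot X=i\delta\,(Y+o(1)),\qquad \dot Y=i\delta\,(uX+o(1)),
$$
and $|\dot\phi|$ is comparable with $\delta$. By the Arzel\`a-Ascoli theorem, a subsequence of $(u,X,Y)$ converges locally uniformly for $\phi\in\mathbb{R}$. The limit is the restriction, to a path $u(\phi)$, of a solution of Airy's equation:
$$
X=\alpha\,\Ai(u)+\beta\,\Bi(u),\qquad Y=\diff X/\diff u .
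$$
Along this path $u^{1/4}X$ and $u^{-1/4}Y$ are bounded. As $\phi\to\pm\infty$, we have $I\to1$ by Lemma \ref{lem:cont}, and $u\to\infty$ in the sector $0\le\pm\arg u\le\pi/2$ by (\ref{zline}).

Let $E_\pm=\Bi\mp i\Ai=2e^{\mp i\pi/6}\Ai(ue^{\mp2\pi i/3})$. In the corresponding sector, the classical asymptotic formulas \cite[Ch.~11]{Ol74} are
\begin{eqnarray*}
u^{1/4}\Ai\sim-u^{-1/4}\Ai'&\sim& e^{-z}/(2\sqrt\pi),\\
u^{1/4}E_\pm\sim u^{-1/4}E_\pm'&\sim& e^{z}/\sqrt\pi .
\end{eqnarray*}
Since $X=(\alpha\pm i\beta)\Ai+\beta E_\pm$, they give
$$
\left(\begin{array}{c}u^{1/4}X-u^{-1/4}Y\\ u^{1/4}X+u^{-1/4}Y\end{array}\right)
=\frac{\mathbb{I}+o(1)}{\sqrt\pi}
\left(\begin{array}{c}(\alpha\pm i\beta)\,e^{-z}\\ 2\beta\,e^{z}\end{array}\right).
$$
The vector on the left is bounded, hence so is the one on the right. Multiplying the components and using (\ref{Iairy}), we find that $I\to\beta(\alpha\pm i\beta)/\pi$ as $\phi\to\pm\infty$. The two limits agree only if $\beta=0$, and then they are $0$ instead of $1$. This is a contradiction. \finish

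\noindent\textit{Proof of Theorem \ref{th:chaos}.} The form $v\,\diff\theta+\eps I\,\diff\phi$ is closed on the real stable and unstable manifolds, because they are invariant surfaces in an energy level. The closed curves $\{\theta=0,\ I=I^\pm(0,\phi)\}$ are homotopic to the periodic orbit within these surfaces. Therefore
$$
\int_0^{2\pi}I^+(0,\phi)\,\diff\phi=\int_0^{2\pi}I^-(0,\phi)\,\diff\phi .
$$
By Lemma \ref{lem:split}, the analytic function $I^+(0,\cdot)-I^-(0,\cdot)$ changes sign at an isolated zero. So the return map to $\phi=0$ has a hyperbolic fixed point whose stable and unstable curves cross topologically.

Burns and Weiss \cite{BW95} proved that a surface diffeomorphism with such a homoclinic crossing has positive topological entropy, carried by a compact invariant set near the homoclinic loop. Hence the reduced flow has positive entropy on $H=\eps^2\omega_+$ for all small $\eps$. It is a factor of the flow on $\{H=\eps^2\omega_+,\ J=e_3\}$, and the theorem follows. \finish


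\section{Conclusions}\label{sec:concl}

For non-zero magnetic moments, the assumption of equal moments in the theorem of \cite{DIRS} is necessary as well as sufficient. Corollary \ref{cor} extends this characterization to all systems of three particles, and to uniformly coupled systems of any size. The obstruction in Theorem \ref{th:no} applies to every network, and in particular to every connected chain whose moments are not all equal.

Theorem \ref{th:chaos} also applies to some larger networks. Suppose that there are exactly two species, of sizes $n_1$ and $n_2$, with a common spin length in each. Suppose also that, for $a$ in the species $\alpha$, the sum of the $g_{ab}$ over the other species is a constant $\gamma_\alpha\ne0$. By (\ref{control}) and (\ref{Ldot}), the set on which $(S_a,L_a)$ is the same throughout each species is invariant. On it, the sums $(\Sigma_\alpha,J_\alpha)$ obey the two-particle equations with $g=\gamma_1/n_2=\gamma_2/n_1$. For example, an alternating ring with equal non-zero nearest-neighbour couplings has compact invariant sets of positive entropy.

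Three questions are not settled here. The first is the case in which all coupled pairs have equal moments but some species is not known to be an integrable cluster, as for an open chain of four identical spins. The second is the case of vanishing moments. The third is whether positive entropy occurs under the sole hypotheses of Theorem \ref{th:no} when $N\ge3$.


\end{document}
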